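# Sampled Gradients of the ReLU Obstacle Embedding Encode the Dam Problem: Error Lower Bounds for a Bilevel Deep Learning Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent bilevel deep learning method for optimal control of obstacle problems can enforce the obstacle constraint by passing a smooth network through a ReLU. It trains the network with sampled gradients of the Ritz energy. We determine which states these gradients select, for $C^3$ obstacles and bounded forces in dimension $d\ge2$.

The limits of network states whose mean sampled gradient tends to zero in function space are exactly the solutions of the equation of the *dam problem*, with the obstacle as gravitational potential. The solution of the obstacle problem is such a limit if and only if the contact force vanishes on the set reached from the inactive set by steepest ascent of the obstacle.

If it does not vanish there, stochastic gradient descent (SGD) with small, diminishing, nonsummable steps has a time-averaged error bounded below independently of the width. This holds for networks with a linear output layer whose features are bounded and converge to a sufficiently rich family. Under an explicit integral inequality, bounded features suffice. For zero force and an obstacle that decreases along rays, the state converges on time average to the positive part of the obstacle, and the relative error can be arbitrarily close to 100%. These conclusions also hold for the single-loop algorithm S2-FOBA if its iterates are bounded, its penalty parameter diverges and its lower-level residual tends to zero. Finally, we give an unbiased gradient that uses second derivatives.

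## 1. Introduction

Obstacle problems describe equilibria under a one-sided constraint [2], and their optimal control is a standard example of a bilevel problem in function space [3]. Song, Zeng, Zhang and Zhang [1] proposed a mesh-free method for this problem. They build the constraints into the networks, train them with a single-loop stochastic algorithm called S2-FOBA, and refine the state in a second stage by minimizing the energy. Their Theorem 1 gives the rate $\mathcal O(K^{-(1-p)/2})$ for a stationarity measure, with step sizes of order $k^{-p}$. It assumes smooth objectives and unbiased sampled gradients.

One would like to improve this theorem to an error estimate that tends to zero as the networks and the number of iterations grow. We prove lower bounds that obstruct such an improvement for one of the two state embeddings of [1]. It is the embedding used in their Examples 4 and 5, which are the experiments with nonconstant obstacles.

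### 1.1. Model

For a force $F$, let $S(F)$ be the minimizer of
$$\mathscr E(y,F)=\int_\Omega\Big(\tfrac12|\nabla y|^2-Fy\Big)\quad\text{over}\quad Y_{ad}=\{y\in H_0^1(\Omega): y\ge\psi\}.$$
The control problem is
$$\min\ J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\sigma2\|u\|_{L^2}^2\quad\text{s.t.}\quad y=S(f+u),\quad u_a\le u\le u_b. \tag{1}$$
The ReLU embedding of [1, Section 3.1] represents the state as
$$\hat y(x;\theta)=\operatorname{ReLU}\big(w(x;\theta)-\psi(x)\big)+\psi(x),\qquad w(x;\theta)=m(x)\mathcal N(x;\theta). \tag{2}$$
Here $\mathcal N$ is a network with a smooth activation. The function $m\in C^\infty(\overline\Omega)$ is positive in $\Omega$ and zero on $\partial\Omega$.

### 1.2. Classical Free Boundary Problems

Two classical problems require $-\Delta y=F$ in $\{y>\psi\}$ and $y=\psi$ on the free boundary. They differ in the second free boundary condition:
$$\partial_\nu y=\partial_\nu\psi\quad\text{(obstacle problem)},\qquad\qquad \partial_\nu y=0\quad\text{(dam problem)}.$$
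In the dam problem, $y$ is the piezometric head of water in a porous medium, $\psi$ is the height and $y-\psi$ is the pressure. Its weak formulation with a saturation $\chi\in[0,1]$ is due to Brezis, Kinderlehrer and Stampacchia [4] and to Alt [5].

### 1.3. Deep Learning Methods

The Deep Ritz method [6] minimizes a sampled energy over a class of networks. Neural methods for obstacle problems include [7, 8, 9].

It is known that the mean of a pointwise derivative misses a surface term when the integrand has a moving discontinuity; see, for example, Lee, Yu and Yang [10]. Two recent works are the closest to ours. Baharlouei et al. [11] show that Monte Carlo gradients of the Ritz energy are biased for ReLU activations, and they turn to exact integration. Esteve-Yagüe, Tsai and Osher [12] identify the corresponding interface term for residual losses. They also give an example in which the pointwise gradient vanishes identically.

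The existence of such a bias is therefore not our contribution. In (2), however, the activation is smooth and the only kink lies on the free boundary, where the exact state has no kink. One might expect the bias to disappear as the approximation improves. We determine exactly when the true state is compatible with the biased gradient, identify the limit problem, and bound the error of the stochastic iterates from below. We are not aware of earlier results of this kind.

### 1.4. Methodology

The mean sampled gradient is affine in the pair formed by the state and the indicator of the inactive set. Weak limits of these indicators are saturations. Conversely, every saturation is produced by thin layers parallel to $\nabla\psi$, a lamination of the kind used in compensated compactness [13]. At the true state, the dam equation reduces to a transport equation, which can be solved along characteristics.

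For the iterates, we use the usual squared-norm recursion of stochastic approximation [14]. We apply it to the output weights alone and compare them with the zero vector. This leaves the update of the hidden layers unrestricted.

### 1.5. Contributions

All results assume $d\ge2$, a $C^3$ obstacle and bounded forces.

- We show that the limits of states with vanishing mean sampled gradient in function space are exactly the solutions of the dam equation (Theorem 2).
- We give a necessary and sufficient geometric condition for the true state to be excluded (Theorem 3). Every nonconstant obstacle satisfies it for some force (Corollary 4).
- We prove width-independent error lower bounds for SGD with bounded features, under either an integral inequality or a richness assumption (Theorem 7). For radially nonincreasing obstacles and suitably signed forces, we prove convergence to a wrong state with an explicit rate (Theorem 8). Both theorems cover bounded runs of S2-FOBA with diverging penalty and vanishing lower-level residual. Theorem 9 treats convergent runs of Adam.
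- We give an unbiased sampled gradient and show that no locally bounded formula in first derivatives is unbiased (Proposition 12).

Theorem 1 of [1] is a conditional statement and is not contradicted. Its unbiasedness hypothesis (A3) fails in general for (2), although the samples are independent. The squared embedding of [1] does not have this bias. We make no claim about the particular runs reported in [1], which use geometrically decaying step sizes.

### 1.6. Organization

Section 2 computes the mean sampled gradient. Section 3 identifies the limit problem, and Section 4 analyzes the iterates. Section 5 contains explicit examples. Section 6 discusses repairs and obstacle control, and Section 7 concludes.

## 2. Preliminaries

### 2.1. The Obstacle Problem

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain with $d\ge2$. We assume $f\in L^\infty(\Omega)$, $y_d\in L^2(\Omega)$, and $\psi\in C_c^3(\mathbb R^d)$ with $\psi\le0$ on $\partial\Omega$. This includes the case $\psi=0$ on $\partial\Omega$ considered in [1].

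We normalize Lebesgue measure so that $|\Omega|=1$. Integrals without a stated domain are over $\Omega$, and $\|\cdot\|$ is the $L^2$ norm. We write $V=H_0^1(\Omega)$ with $\|\phi\|_V=\|\nabla\phi\|$, and $C_P$ for the Poincaré constant.

We use the following classical facts [2, Chapters II and IV]. The map $w\mapsto\max\{w,\psi\}$ is continuous from $V$ to $V$. Every $y\in Y_{ad}$ satisfies $\nabla y=\nabla\psi$ a.e. on $\{y=\psi\}$. For $F\in L^\infty(\Omega)$, the state $y^*=S(F)$ lies in $W^{2,q}_{loc}(\Omega)$ for all $q<\infty$. Hence the *inactive set* $I=\{y^*>\psi\}$ is open. The *contact force* satisfies
$$\xi:=-\Delta y^*-F=-(\Delta\psi+F)\mathbf 1_{\Omega\setminus I}\ge0\quad\text{a.e.} \tag{3}$$

### 2.2. The Sampled Gradient

For $y\in Y_{ad}$, put $\chi_y=\mathbf 1_{\{y>\psi\}}$ and $\mathcal X(y)=\{\chi\in L^\infty(\Omega):\chi_y\le\chi\le1\}$. For $\chi\in\mathcal X(y)$ and $F\in L^2(\Omega)$, define $\mathcal D(y,\chi,F)\in V^*$ by
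$$
\begin{aligned}
\langle\mathcal D(y,\chi,F),\phi\rangle&=\int\chi\,(\nabla y\cdot\nabla\phi-F\phi)\\
&=\int(\nabla y\cdot\nabla\phi-F\phi)-\int(1-\chi)(\nabla\psi\cdot\nabla\phi-F\phi).
\end{aligned}\tag{4}
$$
Set $\mathcal R(y,F)=\mathcal D(y,\chi_y,F)$.

The method of [1] averages $\nabla_\theta\ell$ over uniformly distributed points, where $\ell=\frac12|\nabla\hat y|^2-F\hat y$. At a point where $w\ne\psi$,
$$\partial_{\theta_i}\ell=\mathbf 1_{\{w>\psi\}}\big(\nabla w\cdot\nabla\partial_{\theta_i}w-F\,\partial_{\theta_i}w\big).$$
Automatic differentiation with the convention $\operatorname{ReLU}'(0)=0$ returns this expression at every point, and we take it as the definition. Therefore
$$\mathbb E_x\big[\partial_{\theta_i}\ell\big]=\langle\mathcal R(\hat y,F),\partial_{\theta_i}w\rangle. \tag{5}$$
Thus $\mathcal R$ is the mean sampled gradient in function space. The next lemma compares it with the true derivative.

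**Lemma 1.** *Let $F\in L^\infty(\Omega)$ and $w,\phi\in C^2(\overline\Omega)\cap V$, with $w\ne\psi$ a.e. on $\operatorname{supp}\phi$. Put $y=\max\{w,\psi\}$. Then*
$$\frac{d}{dt}\Big|_{t=0}\mathscr E\big(\max\{w+t\phi,\psi\},F\big)=\langle\mathcal R(y,F),\phi\rangle+\frac12\int_{\{w<\psi\}}\operatorname{div}\big(\phi\nabla(w+\psi)\big). \tag{6}$$

*Proof.* We have $(\psi-w)^+\in V$ and $|\nabla y|^2=|\nabla w|^2+\nabla(\psi-w)^+\cdot\nabla(w+\psi)$ a.e. Integration by parts gives $\mathscr E(y,F)=\int\tilde\ell$, where
$$\tilde\ell=\tfrac12|\nabla w|^2-F\max\{w,\psi\}-\tfrac12(\psi-w)^+\Delta(w+\psi). \tag{7}$$
Replace $w$ by $w+t\phi$. Then $\tilde\ell$ is Lipschitz in $t\in[-1,1]$, uniformly in $x$. For a.e. $x$, its derivative at $t=0$ is
$$\nabla w\cdot\nabla\phi-\mathbf 1_{\{w>\psi\}}F\phi-\tfrac12(\psi-w)^+\Delta\phi+\tfrac12\mathbf 1_{\{w<\psi\}}\phi\,\Delta(w+\psi).$$
Apply dominated convergence and integrate the third term by parts to obtain (6). ∎

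For a regular interface, the last term in (6) is the flux of $\frac12\phi\nabla(w+\psi)$ through it. When $\nabla w$ approaches $\nabla\psi$ there, this flux density approaches $\phi\,\partial_\nu\psi$, which is generally not zero.

## 3. The Limit Problem of the Sampled Gradient

### 3.1. Main Results

We call $y\in Y_{ad}$ a *dam state* for $F$ if $\mathcal D(y,\chi,F)=0$ for some $\chi\in\mathcal X(y)$. In terms of the pressure $v=y-\psi$, this reads
$$-\operatorname{div}(\nabla v+\chi\nabla\psi)=\chi F,\qquad v\ge0,\qquad0\le\chi\le1,\qquad v(1-\chi)=0. \tag{8}$$
For $\psi=x_d+\text{const}$ and $F=0$, it is the equation of the classical dam problem.

Let $\mathcal W$ be any dense subset of $V$. One example is the set of all $m\mathcal N$, where $\mathcal N$ is a shallow network of arbitrary width with a smooth nonpolynomial activation. Indeed, such networks approximate $\phi/m$ in $C^1(\overline\Omega)$ for every $\phi\in C_c^\infty(\Omega)$ [15, Theorem 4.1].

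**Theorem 2.** *Let $F\in L^\infty(\Omega)$ and $y\in Y_{ad}$.*

*(i) Suppose that $y_n\in Y_{ad}$, that $y_n\to y$ and $F_n\to F$ in $L^2(\Omega)$, and that $\mathcal R(y_n,F_n)\to0$ in the sense of distributions. Then $y$ is a dam state for $F$.*

*(ii) If $y$ is a dam state for $F$, there are $w_n\in\mathcal W$ such that $y_n=\max\{w_n,\psi\}$ satisfies $y_n\to y$ in $V$ and $\mathcal R(y_n,F)\to0$ in $V^*$.*

We next decide when the true state is a dam state. Let $X_t$ be the flow of $\dot x=\nabla\psi(x)$. For $x\in\Omega$, let $T(x)\in(0,\infty]$ be its exit time from $\Omega$, and put $\Omega_t=\{x\in\Omega:T(x)>t\}$. The points reached from the inactive set by steepest ascent form the open set
$$I^\uparrow=\bigcup_{t\ge0}X_t(I\cap\Omega_t).$$
The *uphill condition* is
$$\int_{I^\uparrow}\xi>0. \tag{U}$$

**Theorem 3.** *Let $F\in L^\infty(\Omega)$ and $y^*=S(F)$. The following statements are equivalent.*

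*(a) Condition (U) holds.*

*(b) The state $y^*$ is not a dam state for $F$.*

*(c) There are $\phi\in C_c^\infty(\Omega)$ and $C>0$ such that, for all $y\in Y_{ad}$ and $F'\in L^2(\Omega)$,*
$$\langle\mathcal R(y,F'),\phi\rangle\ge1-C\big(\|y-y^*\|+\|F'-F\|\big). \tag{9}$$

Take $F=f+u^*$ for a solution $(y^*,u^*)$ of (1). Under (U), the state error, the control error and $\|\mathcal R\|_{V^*}$ cannot all be small, whatever the architecture. If (U) fails, Theorem 2(ii) shows that they can.

**Corollary 4.** *(i) Condition (U) holds if $\Omega\setminus I$ is compact, $F\ge0$ a.e. on $\Omega\setminus I$, and $\xi\ne0$.*

*(ii) Condition (U) holds for some $F\in L^\infty(\Omega)$ if and only if $\psi$ is not constant on $\Omega$.*

### 3.2. Some Useful Lemmas

The first lemma replaces a fractional saturation by an indicator function. For $F\in L^\infty(\Omega)$, define the bounded operator $\mathcal L:L^2(\Omega)\to V^*$ by $\mathcal Lq=-\operatorname{div}(q\nabla\psi)-Fq$.

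**Lemma 5.** *Let $0\le\chi\le1$ be measurable. Then the infimum of $\|\mathcal L(\mathbf 1_E-\chi)\|_{V^*}$ over measurable sets $E$ with $\{\chi=1\}\subset E\subset\Omega$ is zero.*

*Proof.* Fix $\delta\in(0,1)$. By averaging over a fine grid, choose finitely many disjoint open cubes $U_j\subset\Omega$, numbers $t_j\in[0,1]$, vectors $b_j\in\mathbb R^d$ and cutoffs $\zeta_j\in C_c^\infty(U_j)$ such that
$$\tilde\chi=\sum_jt_j\mathbf 1_{U_j},\qquad b=\sum_j\zeta_jb_j$$
satisfy $\|\chi-\tilde\chi\|\le\delta^2$ and $\|\nabla\psi-b\|\le\delta$.

Since $d\ge2$, there are unit vectors $\nu_j\perp b_j$. Let $E_n$ consist of the points $x\in U_j$, over all $j$, at which the fractional part of $n\nu_j\cdot x$ is less than $t_j$. Then $q_n=\mathbf 1_{E_n}-\tilde\chi$ satisfies $|q_n|\le1$ and $q_n\rightharpoonup0$ in $L^2(\Omega)$. In $U_j$ it is constant in the direction $b_j$. Hence
$$\mathcal Lq_n=-\operatorname{div}\big(q_n(\nabla\psi-b)\big)-q_n(\operatorname{div}b+F).$$
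The first term has norm at most $\delta$ in $V^*$. The second tends to zero in $V^*$, because $L^2(\Omega)$ embeds compactly in $V^*$. Moreover,
$$|\{\chi=1\}\setminus E_n|\to\int_{\{\chi=1\}}(1-\tilde\chi)\le\delta^2.$$
The sets $E_n\cup\{\chi=1\}$ show that the infimum is at most $(1+2\|\mathcal L\|)\delta$. ∎

The second lemma is the method of characteristics for bounded weak solutions.

**Lemma 6.** *For $\chi,q\in L^\infty(\Omega)$, the following statements are equivalent.*

*(i) $-\int\chi\operatorname{div}(\phi\nabla\psi)=\int q\phi$ for all $\phi\in C_c^1(\Omega)$.*

*(ii) For every $t>0$, we have $\chi(X_tx)-\chi(x)=\int_0^tq(X_sx)\,ds$ for a.e. $x\in\Omega_t$.*

*Proof.* For $\phi\in C_c^1(\Omega_t)$ and $0\le s\le t$, put $\phi_s=(\phi\circ X_{-s})\det DX_{-s}$. Then $\phi_s\in C_c^1(\Omega)$ and $\partial_s\phi_s=-\operatorname{div}(\phi_s\nabla\psi)$. A change of variables gives
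$$\frac d{ds}\int(\chi\circ X_s)\phi=-\int\chi\operatorname{div}(\phi_s\nabla\psi),\qquad\int(q\circ X_s)\phi=\int q\phi_s.$$
Under (i) the two right-hand sides agree, and integration in $s$ gives (ii). Under (ii), differentiation at $s=0$ gives (i), since every $\phi\in C_c^1(\Omega)$ is supported in $\Omega_t$ for some $t>0$. ∎

### 3.3. Proofs of Theorems 2 and 3 and Corollary 4

*Proof of Theorem 2.* (i) Along a subsequence, $\chi_{y_n}$ converges weakly-$*$ in $L^\infty(\Omega)$ to some $\chi$ with $0\le\chi\le1$. The identity $\int(1-\chi_{y_n})(y_n-\psi)=0$ passes to the limit, so $\chi\in\mathcal X(y)$. For $\phi\in C_c^\infty(\Omega)$, (4) gives
$$\langle\mathcal R(y_n,F_n),\phi\rangle=-\int(y_n\Delta\phi+F_n\phi)-\int(1-\chi_{y_n})(\nabla\psi\cdot\nabla\phi-F_n\phi).$$
The right-hand side tends to $\langle\mathcal D(y,\chi,F),\phi\rangle$. Hence $\mathcal D(y,\chi,F)=0$.

(ii) Let $\mathcal D(y,\chi,F)=0$ with $\chi\in\mathcal X(y)$, and fix $\delta>0$. Lemma 5 gives a set $E\supset\{y>\psi\}$ with $\|\mathcal L(\mathbf 1_E-\chi)\|_{V^*}\le\delta$. Choose $\eta\in C_c^\infty(\Omega)$ with $\|\eta-(2\cdot\mathbf 1_E-1)\|\le\delta$.

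Outside a set of measure at most $\delta^2$, the function $\eta$ is positive on $E$ and negative off $E$. The same is true of $y+t\eta-\psi$ for every $t>0$, because $y=\psi$ off $E$. Choose $t$ small, and then choose $w\in\mathcal W$ close enough to $y+t\eta$ in $V$. By continuity of the maximum and convergence in measure, $\tilde y=\max\{w,\psi\}$ satisfies
$$\|\tilde y-y\|_V\le\delta,\qquad\|\chi_{\tilde y}-\mathbf 1_E\|\le2\delta.$$
By (4), $\mathcal R(\tilde y,F)=-\Delta(\tilde y-y)+\mathcal L(\chi_{\tilde y}-\chi)$. Its norm is at most $2(1+\|\mathcal L\|)\delta$. ∎

*Proof of Theorem 3.* For $\chi\in\mathcal X(y^*)$, (3) gives $(1-\chi)(\Delta\psi+F)=-(1-\chi)\xi$. Inserting this in (4), we obtain
$$\langle\mathcal D(y^*,\chi,F),\phi\rangle=\int\chi\big(\xi\phi+\operatorname{div}(\phi\nabla\psi)\big),\qquad\phi\in C_c^1(\Omega). \tag{10}$$
Thus $\mathcal D(y^*,\chi,F)=0$ if and only if the statements of Lemma 6 hold with $q=\xi\chi$.

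*(a) implies (b).* Suppose that $y^*$ is a dam state with saturation $\chi$. For every $t>0$ and a.e. $x\in I\cap\Omega_t$,
$$1\ge\chi(X_tx)=1+\int_0^t(\xi\chi)(X_sx)\,ds\ge1.$$
So $\chi=1$ a.e. on each open set $X_t(I\cap\Omega_t)$. Countably many of these sets cover $I^\uparrow$, so $\chi=1$ a.e. on $I^\uparrow$. Testing (10) with $\phi\in C_c^1(I^\uparrow)$ gives $\xi=0$ a.e. on $I^\uparrow$, and (U) fails.

*(b) implies (a).* Suppose that (U) fails. Choose a bounded, nonnegative Borel representative of $\xi$ that vanishes everywhere on $I^\uparrow$. Define
$$\chi(x)=\exp\Big(-\int_0^{T(x)}\xi(X_sx)\,ds\Big),\qquad\exp(-\infty)=0.$$
Then $0\le\chi\le1$, and $\chi=1$ on $I$. For $x\in\Omega_t$ we have $\chi(X_tx)=\chi(x)\exp\int_0^t\xi(X_sx)\,ds$. This gives Lemma 6(ii) with $q=\xi\chi$, so $y^*$ is a dam state.

*(b) implies (c).* The set $\{\mathcal D(y^*,\chi,F):\chi\in\mathcal X(y^*)\}$ is convex and weakly compact in $V^*$, and it does not contain zero. By separation, density and scaling, some $\phi\in C_c^\infty(\Omega)$ satisfies $\langle\mathcal D(y^*,\chi,F),\phi\rangle\ge2$ for all $\chi\in\mathcal X(y^*)$.

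Given $y\in Y_{ad}$, put $Z=I\cap\{y=\psi\}$ and $\chi=\chi_y+\mathbf 1_Z$. Then $\chi\in\mathcal X(y^*)$, and (4) gives
$$
\begin{aligned}
\langle\mathcal R(y,F'),\phi\rangle={}&\langle\mathcal D(y^*,\chi,F),\phi\rangle-\int(y-y^*)\Delta\phi\\
&-\int_Z(\nabla\psi\cdot\nabla\phi-F\phi)-\int\chi_y(F'-F)\phi.
\end{aligned}
$$
For every $s>0$, Markov's inequality gives
$$|Z|\le|\{0<y^*-\psi<s\}|+s^{-1}\|y-y^*\|. \tag{11}$$
Choose $s$ so small that $|\{0<y^*-\psi<s\}|\,\|\nabla\psi\cdot\nabla\phi-F\phi\|_{L^\infty}\le1$. Then (9) follows.

*(c) implies (b).* If $y^*$ were a dam state, the sequence from Theorem 2(ii) would violate (9). ∎

*Proof of Corollary 4.* (i) Take $\phi\in C_c^\infty(\Omega)$ equal to one near $\Omega\setminus I$. For every $\chi\in\mathcal X(y^*)$, (4) gives
$$\langle\mathcal D(y^*,\chi,F),\phi\rangle=\int\xi+\int(1-\chi)F>0.$$
Hence Theorem 3(b) holds.

(ii) If $\psi$ is constant on $\Omega$, then $I^\uparrow=I$ and (U) fails. Otherwise, choose a closed ball $B\subset\Omega$ on which $\nabla\psi\ne0$. Let $y_0\in V$ solve $-\Delta y_0=1+\|\Delta\psi\|_{L^\infty}$. The maximum principle gives $y_0>\psi$ in $\Omega$.

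Let $\zeta\ge0$ be smooth, vanish exactly on $B$, and equal one outside a compact subset of $\Omega$. Put $y^*=\psi+\zeta(y_0-\psi)$ and $F=-\Delta y^*-\mathbf 1_B$. Then $F$ is bounded, $y^*=S(F)$, $I=\Omega\setminus B$ and $\xi=\mathbf 1_B$. Along a backward trajectory in $B$, the function $\psi$ decreases at a rate bounded away from zero. The trajectory therefore leaves $B$ and enters $I$. Thus $B\subset I^\uparrow$, and (U) holds. ∎

## 4. Error Analysis for the Training Algorithms

### 4.1. Main Results

The ResNets of [1] have a linear output layer. We therefore write $\theta=(a,\omega)$ and
$$w(x;\theta)=\sum_{i=1}^Na_i\varphi_i(x;\omega).$$
The features $\varphi_i$ are smooth in $(x,\omega)$ and include the factor $m$. Nothing else is assumed about the architecture.

At step $k$, let $\theta^k=(a^k,\omega^k)$ be the parameters, $\varphi^k$ the feature vector and $y_k$ the state (2). Let $F_k=f+u_k$ be the force produced by the current control $u_k$. We study recursions of the form
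$$a^{k+1}=a^k-\alpha_k(g^k+r^k),\qquad g^k=\frac1M\sum_{j=1}^M\nabla_a\ell(x_{j,k};\theta^k,F_k). \tag{12}$$
The hidden parameters and the control may be updated by any rule compatible with the following assumptions.

**(H1)** There is a filtration $(\mathcal F_k)$ such that $(\theta^k,F_k)$ is $\mathcal F_k$-measurable. The points $x_{1,k},\dots,x_{M,k}$ are i.i.d. uniform in $\Omega$, independent of $\mathcal F_k$, and $\mathcal F_{k+1}$-measurable.

**(H2)** There are constants $\Lambda\ge1$ and $\bar F\ge0$ such that, for all $k$,
$$\sum_i\big(|\varphi_i^k|^2+|\nabla\varphi_i^k|^2\big)\le\Lambda\quad\text{and}\quad|F_k|\le\bar F\quad\text{in }\Omega.$$
The step sizes are deterministic and satisfy $0<\alpha_k\le1/(4\Lambda)$.

**(H3)** The quantities $\mathbb E|a^0|^2$ and $\rho_k:=\mathbb E\big[(1+|a^k|+|r^k|)|r^k|\big]$ are finite.

The feature bound in (H2) holds if the hidden parameters stay in a fixed bounded set. No bound on the output weights is assumed. Write
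$$A_K=\sum_{k<K}\alpha_k,\qquad\operatorname{Av}_Kb_k=\frac1{A_K}\sum_{k<K}\alpha_kb_k,\qquad\varepsilon_K=\frac{\mathbb E|a^0|^2}{2A_K}+\operatorname{Av}_K\big(\Lambda\bar F^2\alpha_k+\rho_k\big).$$

Recursion (12) covers two algorithms.

- **SGD on the energy.** Here $r^k=0$. This is Stage 2 of [1] when it is run with SGD.
- **S2-FOBA** [1, Algorithm 2]. Here $r^k$ is the $a$-block of $c_k^{-1}h^k-\gamma^{-1}(\theta^k-z^{k+1})$. In this expression $h^k$ is the sampled gradient of $J$, $c_k\ge c_0>0$ is the penalty parameter, $\gamma$ is the proximal parameter and $z^k$ is the auxiliary variable.

The *lower-level residual* $\gamma^{-1}(\theta^k-z^{k+1})$ is the algorithm's estimate of the state gradient of the Moreau envelope. That gradient vanishes at feasible points. If $\theta^k$ and $z^k$ stay in a fixed bounded set, then $\mathbb E|h^k|^2$ is bounded, and so
$$\rho_k\le C\big(c_k^{-1}+\mathbb E|\theta^k-z^{k+1}|\big).$$
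For such runs with $c_k\to\infty$ and $A_K\to\infty$, either the averaged residual fails to tend to zero or $\operatorname{Av}_K\rho_k\to0$.

**Theorem 7.** *Let $F\in L^\infty(\Omega)$ and $y^*=S(F)$. There are $c_*,\delta>0$, depending only on $\Omega,\psi,F$ and $\bar F$, with the following property. Assume (H1)–(H3), $\alpha_k\to0$, $A_K\to\infty$ and $\operatorname{Av}_K\rho_k\to0$. Then*
$$\liminf_{K\to\infty}\ \operatorname{Av}_K\mathbb E\big(\|y_k-y^*\|+\|F_k-F\|\big)\ge c_* \tag{13}$$
*in each of the following cases.*

*(i) The data satisfy*
$$\kappa:=\int\xi\psi-\int_{\Omega\setminus I}\big(|\nabla\psi|^2-F\psi\big)^+>0. \tag{14}$$

*(ii) Condition (U) holds. Moreover, almost surely, $\omega^k$ converges and the limiting features span a space whose $V$-distance from the function $\phi$ in (9) is less than $\delta$.*

Case (i) needs neither richness nor convergence of the features. For $F=0$, we have $\kappa=\int_I|\nabla y^*|^2$. This is positive whenever $\psi$ is positive somewhere in $\Omega$ and negative somewhere on $\partial\Omega$. Indeed, $y^*$ is then positive in $\Omega$ by the strong maximum principle. Near a boundary point where $\psi<0$, it is inactive and has zero trace, so it is not constant there.

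The next theorem identifies the limit for a class of obstacles. It is nonasymptotic and allows constant step sizes.

**Theorem 8.** *Assume (H1)–(H3). Suppose that $(x-x_0)\cdot\nabla\psi(x)\le0$ in $\Omega$ for some $x_0$, and put $R=\sup_{x\in\Omega}|x-x_0|$. Suppose also that $F_k\le0$ in $\Omega$ and $F_k=0$ on $\{\psi<0\}$ for all $k$. Then, for every $K\ge1$,*
$$\operatorname{Av}_K\mathbb E\|y_k-\psi^+\|^2\le\frac{16R^2}{3d^2}\,\varepsilon_K.$$

For SGD with $\alpha_k=\alpha_0(k+1)^{-p}$ and $\frac12<p<1$, the averaged distance to $\psi^+$ is thus $\mathcal O(K^{-(1-p)/2})$. This holds even if training starts arbitrarily close to the true state. A method that decreased the true energy for a fixed force would stay close to it, because $\mathscr E(y,F)-\mathscr E(y^*,F)\ge\frac12\|y-y^*\|_V^2$ on $Y_{ad}$.

Stage 2 of [1] uses Adam [16], whose limits need not be zeros of the mean gradient [17]. For convergent runs, the discrepancy is controlled by the batch size.

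**Theorem 9.** *Assume (H1) with a fixed force $F\in L^\infty(\Omega)$. Let the output weights be updated from the gradients $g^k$ by Adam, with $0\le\beta_1\le\beta_2<1$, $\epsilon>0$ and nonincreasing step sizes satisfying $A_K\to\infty$. Put $\Gamma=\sqrt{(1-\beta_1)/(1-\beta_2)}$.*

*Consider the event that $\theta^k$ converges to parameters for which $w\ne\psi$ a.e. Almost surely on this event, the limiting state $y$ and features $\varphi_i$ satisfy*
$$|\langle\mathcal R(y,F),\varphi_i\rangle|\le\frac{2\Gamma\lambda_i}{\sqrt M}\Big(\int_{\{y>\psi\}}|\nabla y|^2+\|F\|^2\Big)^{1/2}, \tag{15}$$
*where $\lambda_i^2=\sup_\Omega(\varphi_i^2+|\nabla\varphi_i|^2)$. If $F=0$ and $\psi$ is as in Theorem 8, then, with $a_i$ the limiting output weights,*
$$\|y-\psi^+\|\le\frac{4R\Gamma}{d\sqrt M}\sum_i|a_i|\lambda_i.$$

### 4.2. Some Useful Lemmas

For $y\in Y_{ad}$, define
$$Q(y)=\int_{\{y>\psi\}}|\nabla y|^2,\qquad P(y,F)=\langle\mathcal R(y,F),y\rangle=Q(y)-\int\chi_yFy.$$
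Let $Q_k$, $P_k$ and $\mathcal R_k$ be the values at $(y_k,F_k)$, and put $G^k=\mathbb E[g^k\mid\mathcal F_k]$.

**Lemma 10.** *Under (H1)–(H3),*
$$G_i^k=\langle\mathcal R_k,\varphi_i^k\rangle,\qquad a^k\cdot G^k=P_k,\qquad\mathbb E\big[|g^k|^2\mid\mathcal F_k\big]\le\Lambda(Q_k+\bar F^2), \tag{16}$$
*and*
$$\frac{\mathbb E|a^K|^2}{2A_K}+\operatorname{Av}_K\mathbb E\big(P_k-\alpha_k\Lambda Q_k\big)\le\varepsilon_K. \tag{17}$$

*Proof.* The first identity is (5). The second follows because $a^k\cdot\varphi^k=y_k$ on $\{y_k>\psi\}$. The moment bound follows from Jensen's inequality over the batch and from
$$|\nabla w\cdot\nabla\varphi_i-F\varphi_i|^2\le(\varphi_i^2+|\nabla\varphi_i|^2)(|\nabla w|^2+F^2). \tag{18}$$

Since $Q_k\le\Lambda|a^k|^2$, every $a^k$ is square integrable by induction. Since $\alpha_k\le1$,
$$|a^{k+1}|^2\le|a^k|^2-2\alpha_ka^k\cdot g^k+2\alpha_k^2|g^k|^2+2\alpha_k(|a^k|+|r^k|)|r^k|.$$
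Take expectations, use (16), sum over $k<K$ and divide by $2A_K$. ∎

The next inequality uses the gradient on the inactive set only.

**Lemma 11.** *If $\psi$ is as in Theorem 8, then $\|y-\psi^+\|\le\frac{2R}d\,Q(y)^{1/2}$ for all $y\in Y_{ad}$.*

*Proof.* We may assume $x_0=0$. Put $v=y-\psi^+\in V$. Integration by parts gives $d\,\|v\|^2=-2\int v\,x\cdot\nabla v$. We bound the integrand a.e. in three cases.

- If $v>0$, then $y>\psi$ and $-v\,x\cdot\nabla v=-v\,x\cdot\nabla y+v\,x\cdot\nabla\psi^+\le R|v||\nabla y|$.
- If $v<0$ and $y>\psi$, then $\psi<0$, so $\nabla v=\nabla y$ and the same bound holds.
- If $v<0$ and $y=\psi$, then $-v\,x\cdot\nabla v=|\psi|\,x\cdot\nabla\psi\le0$.

Hence $d\,\|v\|^2\le2R\|v\|\,Q(y)^{1/2}$. ∎

### 4.3. Proofs of Theorems 7, 8 and 9

*Proof of Theorem 7.* The hypotheses give $\varepsilon_K\to0$. By Poincaré's inequality, $\|y_k\|\le C_P(Q_k^{1/2}+\|\nabla\psi\|)$. Young's inequality then gives
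$$P_k-\tfrac14Q_k\ge\tfrac12Q_k-C_0,\qquad C_0=C_P^2\bar F^2+C_P\bar F\|\nabla\psi\|.$$
In particular $P_k\ge-C_0$, and (17) yields
$$A_K^{-1}\mathbb E|a^K|^2+\operatorname{Av}_K\mathbb EQ_k\le2C_0+2\varepsilon_K. \tag{19}$$
Write $e_k=\|y_k-y^*\|+\|F_k-F\|$.

*Case (i).* Since $\alpha_k\to0$ and $A_K\to\infty$, (19) implies $\operatorname{Av}_K(\alpha_k\mathbb EQ_k)\to0$. So (17) gives $\limsup_K\operatorname{Av}_K\mathbb EP_k\le0$.

For all $y\in Y_{ad}$ and $F'\in L^2(\Omega)$,
$$P(y,F')=\int(|\nabla y|^2-F'y)-\int_{\{y=\psi\}}(|\nabla\psi|^2-F'\psi).$$
Let $(y,F')\to(y^*,F)$ in $L^2\times L^2$. By lower semicontinuity, the first integral has lower limit at least $\int\xi y^*=\int\xi\psi$. By (11), $|I\cap\{y=\psi\}|\to0$. Hence the second integral has upper limit at most $\int_{\Omega\setminus I}(|\nabla\psi|^2-F\psi)^+$.

The lower limit of $P$ is therefore at least $\kappa$. So there is $s>0$, depending only on the data, such that $P_k\ge\kappa/2$ whenever $e_k\le s$. Together with $P_k\ge-C_0$, this gives
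$$P_k\ge\frac\kappa2-\Big(\frac\kappa2+C_0\Big)\frac{e_k}s\quad\text{for all }k.$$
Taking expectations and averaging proves (13) with $c_*=s\kappa/(\kappa+2C_0)$.

*Case (ii).* Summing (12) gives
$$\operatorname{Av}_KG^k=\frac{a^0-a^K}{A_K}-\operatorname{Av}_Kr^k-\operatorname{Av}_K(g^k-G^k).$$
The first term on the right tends to zero in mean by (19). So does the second, because $\mathbb E|r^k|\le\rho_k$. The third is a weighted sum of martingale differences. By (16), its second moment is at most $(4A_K)^{-1}(\operatorname{Av}_K\mathbb EQ_k+\bar F^2)$. Hence
$$\mathbb E\big|\operatorname{Av}_KG^k\big|\to0. \tag{20}$$

Put $C_1=1+\sqrt{2C_0}+C_P\bar F$ and $\delta=1/(4C_1)$. Since $\|\mathcal R_k\|_{V^*}\le Q_k^{1/2}+C_P\bar F$, (19) gives
$$\limsup_K\operatorname{Av}_K\mathbb E\|\mathcal R_k\|_{V^*}^2\le C_1^2.$$

Let $b$ be the first vector in a fixed enumeration of $\mathbb Q^N$ that satisfies $\|b\cdot\varphi^\infty-\phi\|_V<\delta$, where $\varphi^\infty$ is the limiting feature vector. Replace $b$ by zero on the event $\{|b|>L\}$. Choose $L$ so large that the probability of this event times $\|\phi\|_V^2$ is at most $3\delta^2$. Now $b$ is a bounded random vector, and dominated convergence gives
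$$\limsup_k\mathbb E\|b\cdot\varphi^k-\phi\|_V^2\le4\delta^2.$$

By (16), the following identity holds on every sample path:
$$\operatorname{Av}_K\langle\mathcal R_k,\phi\rangle=b\cdot\operatorname{Av}_KG^k+\operatorname{Av}_K\langle\mathcal R_k,\phi-b\cdot\varphi^k\rangle.$$
By (20) and the Cauchy–Schwarz inequality, its expectation has upper limit at most $2\delta C_1=\frac12$. On the other hand, (9) gives $\langle\mathcal R_k,\phi\rangle\ge1-Ce_k$. This proves (13) with $c_*=1/(2C)$. If both cases can occur, take the smaller constant. ∎

*Proof of Theorem 8.* The sign assumptions give $F_ky_k\le0$, so $P_k\ge Q_k$. Since $\alpha_k\Lambda\le\frac14$, (17) gives $\operatorname{Av}_K\mathbb EQ_k\le\frac43\varepsilon_K$. Now apply Lemma 11. ∎

*Proof of Theorem 9.* Fix $i$. Write $g_j=g_i^j$, $G_j=G_i^j$ and $\mu=\langle\mathcal R(y,F),\varphi_i\rangle$. On the stated event, the functions $w(\cdot;\theta^j)$ and the features converge in $C^1(\overline\Omega)$, and $\chi_{y_j}\to\chi_y$ a.e. Hence $G_j\to\mu$ and $Q_j\to Q(y)$.

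For each $L\in\mathbb N$, apply the strong law of large numbers to the bounded martingale differences
$$\mathbf 1_{\{|\theta^j|\le L\}}\big[(g_j-G_j)^2-\operatorname{Var}(g_j\mid\mathcal F_j)\big].$$
Together with (18), this shows that almost surely on the event,
$$\limsup_K\frac1K\sum_{j<K}(g_j-\mu)^2\le\tau^2:=\frac{\lambda_i^2\,(Q(y)+\|F\|^2)}M. \tag{21}$$

For $l=1,2$ and $0\le j\le k$, define the probability weights $\pi^l_{kj}=(1-\beta_l)\beta_l^{k-j}/(1-\beta_l^{k+1})$. The Adam update is $a_i^{k+1}=a_i^k-\alpha_kd_k$, where
$$d_k=\frac{p_k}{s_k+\epsilon},\qquad p_k=\sum_j\pi^1_{kj}g_j,\qquad s_k=\Big(\sum_j\pi^2_{kj}g_j^2\Big)^{1/2}.$$
Put $n_k=\big(\sum_j\pi^2_{kj}(g_j-\mu)^2\big)^{1/2}$. Since $\pi^1_{kj}\le\Gamma^2\pi^2_{kj}$, Jensen's inequality gives $|d_k|\le\Gamma$ and $|p_k-\mu|\le\Gamma n_k$. The triangle inequality gives $\big|s_k-|\mu|\big|\le n_k$. Therefore
$$\big|(|\mu|+\epsilon)d_k-\mu\big|=\big|p_k-\mu+(|\mu|-s_k)d_k\big|\le2\Gamma n_k. \tag{22}$$

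We have $\sum_{k\ge j}\pi^2_{kj}\le(1-\beta_2^{j+1})^{-1}$, which tends to one. So (21) bounds the upper limit of the Cesàro means of $n_k^2$ by $\tau^2$. Since $\alpha_k$ is nonincreasing and $A_K\to\infty$, summation by parts gives $\limsup_K\operatorname{Av}_Kn_k^2\le\tau^2$. Also, $\operatorname{Av}_Kd_k=(a_i^0-a_i^K)/A_K\to0$. Averaging (22) now gives $|\mu|\le2\Gamma\tau$, which is (15).

If $F=0$, then $Q(y)=\sum_ia_i\langle\mathcal R(y,0),\varphi_i\rangle$. By (15), $Q(y)^{1/2}\le2\Gamma M^{-1/2}\sum_i|a_i|\lambda_i$. Lemma 11 gives the last assertion. ∎

## 5. Explicit Examples

In this section $\Omega$ is the unit disk in $\mathbb R^2$ and $t=|x|^2$.

**Example 1 (Relative error close to 100%).** In (1), take
$$\psi=(1-t)^n\ \ (n\ge4),\qquad f=0,\qquad u_a=-1,\qquad u_b=0,\qquad y_d=1,\qquad\sigma>0.$$
Then $\psi\in H_0^1(\Omega)$, as in [1]. The comparison principle gives $S(u)\le S(0)\le1$ for every admissible $u$. So the unique solution of (1) is $u^*=0$, $y^*=S(0)$.

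The hypotheses of Theorem 8 on the obstacle and the force hold for every sequence of admissible controls. Under (H1)–(H3) and $\varepsilon_K\to0$, the averaged mean relative error therefore tends to $\|y^*-\psi\|/\|y^*\|$. This number is positive, because $\psi$ is not superharmonic.

The function $y^*$ is superharmonic and is at least $\frac14$ on $\{|x|\le n^{-1/2}\}$. Comparison with $\log(1/|x|)/(2\log n)$ on the remaining annulus gives $y^*\ge1/(2\log_2n)$ on $\{|x|\le\frac12\}$. Since $\|\psi\|^2=1/(2n+1)$,
$$\frac{\|y^*-\psi\|}{\|y^*\|}\ge1-\frac{4\log_2n}{\sqrt{2n+1}}\longrightarrow1\qquad(n\to\infty).$$

**Example 2 (A displaced free boundary).** Let $F=4$ and $\psi=1+2/\mathrm e-2t$. The true state equals $\psi$ for $t\le1/\mathrm e$ and
$$y^*=1-t-\mathrm e^{-1}\log t\qquad(t>1/\mathrm e).$$
On the contact set, $\xi=4$, $\psi\ge1$ and $|\nabla\psi|^2=16t<6$. Hence $(|\nabla\psi|^2-F\psi)^+<2<\xi\psi$ there. So (14) holds, and Theorem 7(i) applies with a positive force.

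Let $s\approx0.863$ be the root of $s(1+\log s)=2/\mathrm e$ in $(1/\mathrm e,1)$. Define $y^\circ=\psi$ for $t\le s$ and
$$y^\circ=1-t+s\log t\qquad(t>s).$$
For $t>s$ we have $y^\circ>\psi$ and $-\Delta y^\circ=4$, and the normal derivative from this side vanishes at $t=s$. Thus $\mathcal R(y^\circ,F)=0$. This exact zero of the mean sampled gradient has contact radius about $0.93$. The true contact radius is about $0.61$.

**Example 3 (Contact in a valley).** In Example 2, add $3(t-1)$ to both the obstacle and the true state. This gives $\psi=t-2+2/\mathrm e$ and $F=-8$. The gap $y^*-\psi$ and the contact force are unchanged.

Steepest ascent now points outward, so $I^\uparrow=I$ and (U) fails. The true state is a dam state with the fractional saturation $\chi=\min\{1,\mathrm e\,t\}$. Two equivalent obstacle problems can therefore lie on opposite sides of the criterion in Theorem 3.

## 6. Extensions

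### 6.1. An Unbiased Sampled Gradient

The integrand (7) removes the bias without changing the embedding or the energy. It requires second derivatives, and first derivatives do not suffice.

**Proposition 12.** *Let $F\in L^\infty(\Omega)$.*

*(i) At every $\theta$ with $w(\cdot;\theta)\ne\psi$ a.e., we have $\mathbb E_x[\nabla_\theta\tilde\ell]=\nabla_\theta\mathscr E(\hat y,F)$. The sampled gradients $\nabla_\theta\tilde\ell$ are uniformly bounded on bounded parameter sets.*

*(ii) There is no Borel function $H$, bounded on bounded sets, such that $\int H(x,w,\nabla w,\phi,\nabla\phi)$ equals the derivative in (6) for all pairs $(w,\phi)$ allowed in Lemma 1.*

*Proof.* (i) We have $\mathscr E(\hat y,F)=\int\tilde\ell$ for all parameters. The integrand is locally Lipschitz in $\theta$, uniformly in $x$. It is differentiable at the given $\theta$ for a.e. $x$. Dominated convergence gives the claim.

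(ii) Take a nonzero $\phi\in C_c^\infty(\Omega)$ with $\phi\ge0$, and $\zeta\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}\phi$. The functions $w_n=\zeta\,(\psi+n^{-1}\sin nx_1)$ are bounded in $C^1(\overline\Omega)$, so the corresponding integrals of $H$ are bounded. By (6), the true derivative is
$$\frac n2\int\phi\,\max\{-\sin nx_1,0\}+\mathcal O(1),$$
which tends to infinity. ∎

If $\psi=0$ on $\partial\Omega$, there is a cheaper partial remedy. Apply the method to $y-\psi$, with obstacle zero and force $F+\Delta\psi$. The sampled gradient remains biased. However, (10) with $\chi=\mathbf 1_I$ shows that the true state is then an exact zero of $\mathcal R$. We do not claim that either modification makes the training converge.

### 6.2. Obstacle Control

In [1, Section 6.1], the obstacle is itself a smooth network $\hat\psi$ and the state is $\min\{w,\hat\psi\}$. In Stage 2, $\hat\psi$ is fixed. Replacing $(y,w,\hat\psi,f)$ by their negatives gives the embedding (2). Our results therefore apply to that stage under the corresponding hypotheses, with steepest descent in place of steepest ascent in (U).

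## 7. Conclusions and Perspectives

With the ReLU embedding, the mean sampled gradient of the Ritz energy is the residual of the dam equation. For $C^3$ obstacles and bounded forces in dimension at least two, condition (U) decides exactly whether this residual can vanish along approximations of the true state. Under the hypotheses of Theorem 7, the resulting error is not removed by wider networks, larger batches or longer training.

Three questions remain open.

- Our results for S2-FOBA assume bounded iterates and a vanishing lower-level residual. Can its state converge to the true state while that residual stays away from zero?
- We prove convergence of the training only in the setting of Theorem 8. Does training converge to a dam state in general, and which one does it select?
- Theorem 9 is informative for large batches and convergent runs. The behavior of Adam with small batches requires a separate analysis.

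## References

[1] Y. Song, S. Zeng, J. Zhang, L. Zhang, A single-loop bilevel deep learning method for optimal control of obstacle problems, arXiv:2601.04120 (2026).

[2] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, SIAM, 2000.

[3] F. Mignot, J. P. Puel, Optimal control in some variational inequalities, SIAM J. Control Optim. 22 (1984) 466–476.

[4] H. Brezis, D. Kinderlehrer, G. Stampacchia, Sur une nouvelle formulation du problème de l'écoulement à travers une digue, C. R. Acad. Sci. Paris Sér. A 287 (1978) 711–714.

[5] H. W. Alt, Strömungen durch inhomogene poröse Medien mit freiem Rand, J. Reine Angew. Math. 305 (1979) 89–115.

[6] W. E, B. Yu, The deep Ritz method: A deep learning-based numerical algorithm for solving variational problems, Commun. Math. Stat. 6 (2018) 1–12.

[7] X. E. Zhao, W. Hao, B. Hu, Two neural-network-based methods for solving elliptic obstacle problems, Chaos Solitons Fractals 161 (2022) 112313.

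[8] A. Alphonse, M. Hintermüller, A. Kister, C. H. Lun, C. Sirotenko, A neural network approach to learning solutions of a class of elliptic variational inequalities, arXiv:2411.18565 (2024).

[9] M. Hintermüller, J. Ning, NeRI: Neural residual iteration for elliptic operator equations and variational inequalities, arXiv:2611.18992 (2026).

[10] W. Lee, H. Yu, H. Yang, Reparameterization gradient for non-differentiable models, Advances in Neural Information Processing Systems 31 (2018).

[11] S. Baharlouei, I. Brevis, R. Menezes, D. Pardo, K. G. van der Zee, Exact integration of ReLU-type neural networks for solving PDEs, arXiv:2611.34085 (2026).

[12] C. Esteve-Yagüe, R. Tsai, S. Osher, When does least-squares residual minimization solve a differential equation?, arXiv:2609.35716 (2026).

[13] L. Tartar, Compensated compactness and applications to partial differential equations, in: Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Pitman, 1979, pp. 136–212.

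[14] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (2009) 1574–1609.

[15] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999) 143–195.

[16] D. P. Kingma, J. Ba, Adam: A method for stochastic optimization, International Conference on Learning Representations (2015).

[17] S. Dereich, A. Jentzen, Convergence rates for the Adam optimizer, arXiv:2407.21078 (2024).
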